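# Noiseless Privacy of Sums without the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhaskar, Bhowmick, Goyal, Laxman and Thakurta stated that the exact sum of $n$ independent database entries, with bounded third moments and Lipschitz densities, is $(O(n^{-1/6}\ln n),O(n^{-1/2}))$-noiseless private. Their argument passes through a quantitative central limit theorem and a local limit theorem.

We give a short proof that uses neither. A change of variables compares the density of the sum with its own translate, and the inequalities of Markov and Hoeffding do the rest. The proof also improves the first parameter to the optimal $O(n^{-1/3}\sqrt{\ln n})$.

## 1 Introduction

Differential privacy [DMNS06] protects an individual by perturbing the answer to a query. In *noiseless privacy*, introduced by Bhaskar *et al.* [BBG$^+$11], the answer is exact and the protection comes from the adversary's uncertainty about the other entries. Their central result on real queries is that sums of functions of independent entries are private in this sense (Theorems 7 and 8 of the full version, whose numbering we follow).

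They approximate the density of the sum by a Gaussian and then compare two shifted Gaussians. Yet privacy only asks that the density change little when it is shifted. This raises a question: *can one prove privacy without finding out what the density looks like?*

**Our Approach.** For a sum of $n$ fair bits one can. A string with $k$ ones has $n-k$ bits that can be raised, and a string with $k+1$ ones has $k+1$ bits that can be lowered. Hence
$$(n-k)\Pr[\text{sum}=k]=(k+1)\Pr[\text{sum}=k+1].$$
Both counts are typically close to $n/2$, so the two probabilities are nearly equal. We do the same for real entries, with weighted counts of the entries that can be raised or lowered by a small step $h$.

**Our Results.** The main result is Theorem 3 in Section 4.1, which implies Theorem 7 of [BBG$^+$11] with a smaller $\epsilon$ and the same $\delta$. Its proof needs one lemma. The version with auxiliary information, their Theorem 8, is an immediate corollary.

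The introduction of [BBG$^+$11] highlights two other query classes, boolean functions far from juntas and linear queries. For completeness, Sections 3 and 4.2 give brief proofs for these. They shorten the original calculations and are independent of Section 4.1.

**Related Works.** Our counting identity is a continuous version of one used by Röllin and Ross [RR15]. Section 5 explains this debt and compares the proof with earlier privacy analyses of sums.

## 2 The privacy notion

Let $T=\langle t_1,\dots,t_n\rangle$ be a random database with entries in $\mathcal D$.

**Definition 1** ($(\epsilon,\delta)$-Noiseless Privacy [BBG$^+$11])**.** *A query $f:\mathcal D^n\to\mathcal Y$ is $(\epsilon,\delta)$-noiseless private if there are sets $S_1\subseteq\mathcal Y$ and $S_2^1,\dots,S_2^n\subseteq\mathcal D$ such that, for every $\ell\in[n]$,*
$$\Pr[f(T)\in S_1]+\Pr[t_\ell\in S_2^\ell]\le\delta,$$
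*and, for all measurable $\mathcal O\subseteq\mathcal Y\setminus S_1$ and all $a,a'\notin S_2^\ell$,*
$$\Pr[f(T)\in\mathcal O\mid t_\ell=a]\le e^\epsilon\,\Pr[f(T)\in\mathcal O\mid t_\ell=a'].$$
*If the exceptional sets can be taken empty, $f$ is $\epsilon$-noiseless private.*

When a fixed set of entries is leaked as auxiliary information, we condition on their values and apply the definition to the remaining entries. The set $S_1$ may then depend on the leaked values, as it does in the original proof.

The superscript on $S_2^\ell$ is absent from the original definition but is implicit in the original proof, which excludes the values $a$ for which the $\ell$-th summand $g_\ell(a)$ is large. Our sets $S_2^\ell$ coincide whenever the functions $g_\ell$ do.

In general the superscript is necessary. Take $t_i\sim\mathcal N(i,1)$ and the query $\sum_i(t_i-i)$. If $\delta<1/2$, a common set $S_2$ must omit some $a\in[0,2]$ and some $a'\in[n-1,n+1]$. On outputs in $[-\sqrt n,\sqrt n]\setminus S_1$, the likelihood ratio of $t_1=a$ to $t_1=a'$ is then $e^{\Omega(n)}$.

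## 3 Boolean queries

A function $f:\{0,1\}^n\to\{0,1\}$ is *$(1-\tau)$-far from $k$-junta* if $\max_g|\mathbb E(-1)^{f(T)+g(T)}|=\tau$, where $g$ ranges over boolean functions of $k$ coordinates. The entries may be correlated. Write $\pi_{i,b}=\Pr[t_i=b]$.

**Theorem 1** ([BBG$^+$11, Theorem 3])**.** *Let $f$ be $(1-\tau_1)$-far from 0-junta and $(1-\tau_2)$-far from 1-junta. If $\sigma=(\tau_1+\tau_2)/2$ is smaller than every $\pi_{i,b}$, then $f$ is $\epsilon$-noiseless private for*
$$\epsilon=\max_{i,b}\ \ln\frac{1+\sigma/\pi_{i,b}}{1-\sigma/\pi_{i,1-b}}.$$

*Proof.* For $b,c\in\{0,1\}$,
$$2\Pr[f(T)=c\mid t_i=b]-1=\frac1{\pi_{i,b}}\,\mathbb E\Big[(-1)^{f(T)+c}\cdot\frac{1+(-1)^{t_i+b}}2\Big].$$
The expectation is at most $\sigma$ in absolute value. So $2\Pr[f(T)=c\mid t_i=b]$ lies within $\sigma/\pi_{i,b}$ of $1$. Divide the upper bound for $b$ by the lower bound for $1-b$. □

## 4 Real queries

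### 4.1 Sums of functions of database entries

Let $t_1,\dots,t_n$ be independent and put $X_i=g_i(t_i)$. The query is
$$Y_n=Z/s_n,\qquad Z=\sum_iX_i,\qquad s_n^2=\sum_i\mathbb EX_i^2.$$
We assume the following, with constants $L,M$ independent of $i$ and $n$.

**(H)** *Each $X_i$ has an $L$-Lipschitz density $f_i$, and $\mathbb E|X_i|^3\le M^3$.*

The hypotheses of [BBG$^+$11, Theorem 7] imply (H). We do not need their further assumptions that $\mathbb EX_i=0$ and that $g_i$ is one-to-one. Implied constants depend only on $L$ and $M$. We may take $n$ large, since Definition 1 is trivially satisfied when $\delta\ge1$.

Multiplying every $X_i$ by $\sqrt L$ leaves $Y_n$ unchanged, so after adjusting $M$ we assume $L=1$. Then $f_i\le1$, because the graph of $f_i$ lies above a triangle of height $f_i(x)$ and area $f_i(x)^2$.

Let $p_\ell$ be the continuous density of $Z_\ell=Z-X_\ell$. Given $t_\ell=a$, the sum $Z$ has density $y\mapsto p_\ell(y-g_\ell(a))$. Our task is therefore to compare translates of $p_\ell$, and we use one standard tool.

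**Theorem 2** (Hoeffding's inequality [Hoe63])**.** *If $A$ is a sum of at most $n$ independent $[0,1]$-valued random variables and $t>0$, then $\Pr[A>\mathbb EA+t]$ and $\Pr[A<\mathbb EA-t]$ are each at most $e^{-2t^2/n}$.*

**Lemma 1** (Shifting the density)**.** *Let $q_\ell=p_\ell+n^{-7}$. For all $x,y\in\mathbb R$,*
$$\left|\ln\frac{q_\ell(y-x)}{q_\ell(y)}\right|\le 12\,(1+12M|x|)\sqrt{\frac{\ln n}{n}}.$$

*Proof.* Fix $y$, a step $h$ with $|h|\le1/(12M)$, and an index $k\ne\ell$. All sums in this proof run over $i\notin\{k,\ell\}$. Put $W=\sum X_i$ and $\psi(z)=f_k(y-z)\in[0,1]$, so that
$$\mathbb E\,\psi(W)=p_\ell(y),\qquad\mathbb E\,\psi(W+h)=p_\ell(y-h).$$

Let $w_i(u)=\min\{f_i(u),f_i(u+h)\}$, and define the two weighted counts
$$A=\sum\frac{w_i(X_i)}{f_i(X_i)},\qquad B=\sum\frac{w_i(X_i-h)}{f_i(X_i)}.$$
Each is a sum of independent $[0,1]$-valued terms. They satisfy
$$\mathbb E[A\,\psi(W+h)]=\mathbb E[B\,\psi(W)].\tag{1}$$
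Indeed, given $W-X_i=z$, the $i$-th terms on the two sides have expectations $\int w_i(u)\psi(z+u+h)\,du$ and $\int w_i(u-h)\psi(z+u)\,du$, which are equal.

The counts have the same mean $\mu=\sum\int w_i\le n$. Since $w_i\ge f_i-|h|$, Markov's inequality gives
$$\int w_i\ \ge\ \int_{-2M}^{2M}\big(f_i(u)-|h|\big)\,du\ \ge\ \frac78-\frac13\ >\ \frac12.$$
With $t=2\sqrt{n\ln n}$, it follows that $\mu-t\ge n/3$ for large $n$.

By Hoeffding's inequality, the events $A<\mu-t$ and $B>\mu+t$ each have probability at most $n^{-8}$. Since $A,B\in[0,n]$ and $\psi\in[0,1]$, identity (1) yields
$$(\mu-t)\,p_\ell(y-h)-n^{-7}\ \le\ \mathbb E[A\,\psi(W+h)]\ =\ \mathbb E[B\,\psi(W)]\ \le\ (\mu+t)\,p_\ell(y)+n^{-7}.$$
As $t\ge1$, this implies $(\mu-t)\,q_\ell(y-h)\le(\mu+t)\,q_\ell(y)$. Therefore
$$\ln\frac{q_\ell(y-h)}{q_\ell(y)}\le\frac{2t}{\mu-t}\le12\sqrt{\frac{\ln n}{n}}.$$
This holds for every $y$ and for both signs of $h$. Cutting $x$ into $\lceil12M|x|\rceil$ equal steps proves the lemma. □

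**Theorem 3** (Sum of functions of database entries)**.** *Under* (H), *the query $Y_n$ is $\big(O(n^{-1/3}\sqrt{\ln n}),\,O(n^{-1/2})\big)$-noiseless private.*

*Proof.* Since $Y_n$ is a fixed multiple of $Z$, it suffices to treat $Z$. Set $\gamma=n^{-1/3}\sqrt{\ln n}$ and
$$S_1=\{y:\ q_\ell(y)<n^{-5}\text{ for some }\ell\},\qquad S_2^\ell=\{a:\ |g_\ell(a)|>n^{1/6}\}.$$

*The bound on $\epsilon$.* For $y\notin S_1$ and $a\notin S_2^\ell$, Lemma 1 gives
$$\frac{p_\ell(y-g_\ell(a))}{q_\ell(y)}=\frac{q_\ell(y-g_\ell(a))}{q_\ell(y)}-\frac{n^{-7}}{q_\ell(y)}=e^{O(\gamma)}-O(n^{-2})=1+O(\gamma).$$
So for any $a,a'\notin S_2^\ell$, the two conditional densities of $Z$ agree outside $S_1$ up to a factor $e^{O(\gamma)}$. Integrating over $\mathcal O$ gives $\epsilon=O(\gamma)$.

*The bound on $\delta$.* By Markov's inequality, $\Pr[t_\ell\in S_2^\ell]\le M^3/\sqrt n$. Likewise, except with probability $n\cdot M^3n^{-3/2}=M^3/\sqrt n$, every $|X_i|$ is at most $\sqrt n$. In that case, for every $\ell$ we have $|Z_\ell|\le n^{3/2}$ and, by Lemma 1,
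$$p_\ell(Z_\ell)\le q_\ell(Z-X_\ell)\le e^{O(\sqrt{\ln n})}\,q_\ell(Z)\le n\,q_\ell(Z).$$
If moreover $Z\in S_1$, then some $Z_\ell$ lies in $\{z:|z|\le n^{3/2},\ p_\ell(z)<n^{-4}\}$. Because $Z_\ell$ has density $p_\ell$, this has probability at most $2n^{3/2}\cdot n^{-4}$ for each $\ell$. Summing over $\ell$,
$$\Pr[Z\in S_1]\le M^3n^{-1/2}+2n^{-3/2}.\qquad\square$$

**Corollary 1** (Auxiliary information)**.** *Suppose that a fixed set of $\rho n$ entries is leaked, and let $N=(1-\rho)n$. Under* (H), *$Y_n$ is $\big(O(N^{-1/3}\sqrt{\ln N}),\,O(N^{-1/2})\big)$-noiseless private for the remaining entries.*

*Proof.* Given the leaked values, $Z$ is a known constant plus a sum of $N$ independent terms satisfying (H). Apply Theorem 3 to that sum and translate $S_1$ by the constant. □

**Optimality.** For $\delta=C/\sqrt n$ with $C$ fixed, the order of $\epsilon$ in Theorem 3 cannot be improved. Let every $g_i$ be the identity and let $t_2,\dots,t_n$ be standard normal. Put $b=\delta^{-1/3}$. Let $t_1$ be a standard normal plus an independent variable that equals $b$ or $-b$ with probability $2\delta$ each, and $0$ otherwise. Then (H) holds.

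Each of the events $|t_1-b|\le1$, $|t_1+b|\le1$ and $Z>\frac12\sqrt{n\ln n}$ has probability greater than $\delta$; the last has probability at least $n^{-1/8-o(1)}$. So Definition 1 must cover some $a$ within $1$ of $b$, some $a'$ within $1$ of $-b$, and a set of positive measure of sums $y>\frac12\sqrt{n\ln n}$. There the log-likelihood ratio is
$$\frac{(a-a')(2y-a-a')}{2(n-1)}=\Omega\big(n^{-1/3}\sqrt{\ln n}\big).$$

### 4.2 Linear queries

The proof of [BBG$^+$11, Theorem 10] uses the condition $\sum_ja_{ij}^2=\Omega(n)$ on each query, although the statement does not list it. We include it explicitly. Some such condition is needed: for the single query $t_1+t_2$, the likelihood ratio is unbounded and nothing depends on $n$, so $\delta$ cannot tend to zero at fixed $\epsilon$.

**Theorem 4** (Linear queries)**.** *Let the $t_j$ be i.i.d. $\mathcal N(0,1)$. Let $Q=(a_{ij})$ be an $m\times n$ matrix with $m\le n$, $|a_{ij}|\le1$ and $\min_i\sum_ja_{ij}^2=\Omega(n)$. Suppose that for all $i$ and $\ell$,*
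$$\sum_{k\ne i}\Big|\sum_{j\ne\ell}a_{ij}a_{kj}\Big|\le0.99\sum_{j\ne\ell}a_{ij}^2.$$
*Then $Y=QT$ is $\big(O(\sqrt{m/n}\,\ln^2n),\,\mathrm{negl}(n)\big)$-noiseless private. In particular, $\epsilon\to0$ when $m\le n^{1/5}$.*

*Proof.* Fix $\ell$, let $c$ be the $\ell$-th column of $Q$, and put $\Sigma=QQ^\top-cc^\top$. The hypotheses and the inequality $2|x_ix_k|\le x_i^2+x_k^2$ give $x^\top\Sigma x\ge0.01\sum_i\Sigma_{ii}x_i^2=\Omega(n)\|x\|^2$. Hence $\kappa_\ell=c^\top\Sigma^{-1}c=O(m/n)$.

Given $t_\ell=a$, we have $Y\sim\mathcal N(ac,\Sigma)$. With $u_\ell(y)=c^\top\Sigma^{-1}y$, the log-likelihood ratio of $a$ to $a'$ is
$$(a-a')\,u_\ell(y)-\tfrac12(a^2-a'^2)\,\kappa_\ell.\tag{2}$$
Unconditionally, $u_\ell(Y)$ is a centered Gaussian with standard deviation $v_\ell=\sqrt{\kappa_\ell+\kappa_\ell^2}=O(\sqrt{m/n})$.

Take $S_1=\{y:|u_\ell(y)|>v_\ell\ln n\text{ for some }\ell\}$ and $S_2^\ell=\{a:|a|>\ln n\}$. The Gaussian tail bound gives $\delta\le2(n+1)e^{-(\ln n)^2/2}$, which is negligible. Outside these sets, (2) is at most $3v_\ell\ln^2n$ in absolute value. □

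## 5 Related Works

**Comparison to the original proof.** The argument in [BBG$^+$11] starts from Hertz's quantitative central limit theorem [Her69], derives uniform convergence of densities, estimates a ratio of Gaussian densities, and bounds the tails. The approximation error enters the ratio as a factor $1.1/0.9$. This factor is then dropped, so the argument as written does not give $\epsilon\to0$.

Quoting a sharp uniform local limit theorem would not close the gap. An additive error of order $n^{-1/2}$ controls the ratio to within $1+\epsilon$ only where the Gaussian density exceeds about $n^{-1/2}/\epsilon$. For $\epsilon=n^{-1/6}\ln n$, this discards outputs of probability $n^{-1/3+o(1)}$, which is more than the claimed $\delta$. Lemma 1 avoids the difficulty because its additive error is only $n^{-7}$.

**Comparison to later analyses of exact sums.** Grining and Klonowski [GK17, Theorem 2] give a short Berry–Esseen argument for a variant with bounded sensitivity and an additive $\delta$. In the arXiv version, that argument applies the Berry–Esseen bound to arbitrary Borel sets, for which it does not hold. Some regularity assumption is essential: for $\pm1$ entries, adding one entry flips the parity of the sum.

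Bassily, Groce, Katz and Smith [BGKS13] prove privacy of exact sums under a different, simulation-based definition, also with an additive $\delta$. They extract uniformly distributed components from the entries and analyze the sum of those components. Our proof needs no such decomposition and no estimate for any reference distribution.

**Sources of the technique.** The closest antecedent of Lemma 1 is Theorem 3.6 of Röllin and Ross [RR15], which comes from Stein's method of exchangeable pairs. Their equation (3.4) is the integer-valued analogue of (1), and they combine it with Cauchy–Schwarz to bound the total variation distance between a variable and its translate. The overlap $\min\{f_i(u),f_i(u+h)\}$ is familiar from Mineka's coupling [Min73] and from the Bernoulli part decomposition [DM95]. Bobkov [Bob19] measures the same kind of smoothness through moments of the logarithmic derivative of the density.

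What we add is to use the density of one held-out entry as the test function and to replace the variance bound by Hoeffding's inequality. This turns the identity into the pointwise multiplicative estimate that noiseless privacy requires.
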